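# A sharp dimension threshold for probabilistic recovery from quantum erasure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d$-level quantum message is encoded into $n$ carriers of dimension $q$, and all but $k$ of the carriers are erased. The decoder must return the message exactly or declare failure. For fixed $k$, no-cloning limits the worst-case probability of success to about $k/n$. Alhejji asked whether a lack of room in the carriers limits the number of $k$-sets that can succeed at all. For $q=d$ and $k\ge2$, it does not. It can limit the probability of success, and we determine exactly when.

For fixed $d,q\ge2$ and fixed $k$, all $k$-sets can succeed with probability of order $1/n$ if and only if $d\le\max_{1\le r\le k}r(q-r)$. Above this threshold, for each $c>0$ and all large $n$, every encoding channel leaves a fixed positive fraction of the $k$-sets with probability below $c/n$. In particular, for $q=d$ the order $1/n$ is attainable precisely when $k\ge2$ and $d\ge4$. The obstruction is specific to small sets: for fixed $d$ and large $n$, a randomized encoder into qubits nearly attains $k/n$ on all sets of size $k\ge3\log_2\log_2n$.

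## 1 Introduction

A decoder left with a small fraction of the carriers cannot count on recovering a quantum message, since several such decoders would then hold copies of it. It may still recover the message some of the time, and know when it has done so. For example, the encoder may place the message in a random carrier and prepare the others in a flag state orthogonal to the message space. Any $k$ of the $n$ carriers then contain the message with probability $k/n$. This scheme needs one more level in each carrier than the message has. We study what is possible without that level.

**Definition 1.1** (Recovery probability). Let $d,q\ge2$. An *encoder* is a quantum channel $\mathcal T:\mathcal B(\mathbb C^d)\to\mathcal B((\mathbb C^q)^{\otimes n})$. For $S\subseteq[n]$, the *recovery probability* $\gamma_S$ is the largest $t$ such that
$$\mathcal R\circ\operatorname{tr}_{S^c}\circ\,\mathcal T=t\,\mathrm{id}$$
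for some completely positive, trace non-increasing map $\mathcal R$.

Our main result says that the room available to $k$ carriers is measured by
$$D(q,k):=\max_{1\le r\le k}r(q-r).$$
This number grows from $q-1$ at $k=1$ to $\lfloor q^2/4\rfloor$ at $k=\lfloor q/2\rfloor$, and is constant from there on.

**Theorem 1.2.** Fix integers $d,q\ge2$ and $k\ge1$.

1. If $d\le D(q,k)$, then there is $c>0$ such that, for every $n\ge k$, some encoder satisfies $\gamma_S\ge c/n$ for all $k$-sets $S$.
2. If $d>D(q,k)$, then for every $c>0$ there are $\delta>0$ and $n_0$ such that every encoder into $n\ge n_0$ carriers satisfies
$$\Big|\Big\{S\in\tbinom{[n]}{k}\ \Big|\ \gamma_S\ge \frac cn\Big\}\Big|\le(1-\delta)\binom nk .$$
In particular, $\min_{|S|=k}\gamma_S=o(1/n)$, uniformly over encoders.

We call the second statement the *packing bound*. Setting $q=d$ gives the following.

**Corollary 1.3.** Fix $k$, and let the carriers and the message have the same dimension $d\ge2$. All $k$-sets can have recovery probability of order $1/n$ if and only if $k\ge2$ and $d\ge4$.

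The paper is organized as follows. Sec. 2 explains the origin of the problem and reviews related work. Sec. 3 collects basic facts. In Sec. 4, we construct codes and prove the first part of Thm. 1.2. In Sec. 5, we prove the packing bound in three steps. Sec. 6 shows that the bound fails when $k$ grows as fast as $3\log_2\log_2n$. We list open problems in Sec. 7 and prove a technical lemma in Sec. 8.

## 2 Motivation and history

Hastings [2] conjectured that an erasure channel with erasure probability at least $\frac12$ cannot simulate a better erasure channel. In Ch. 5 of Ref. [1], Alhejji expressed exact simulation in terms of the numbers $\gamma_S$, for isometric encoders with $q=d$. He proved the conjecture for codes in which every $\gamma_S$ is $0$ or $1$. He also showed that a single carrier recovers with probability $0$ or $1$, because it cannot hold both the message and a flag.

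In Sec. 5.7 of Ref. [1], he suggested that larger sets might suffer from a similar shortage of room. He asked whether a packing argument bounds the number of $k$-sets with $\gamma_S>0$. Prop. 4.1 below shows that for $q=d$ and $k\ge2$ the only such bound is $\binom nk$. Thm. 1.2 says when a bound does exist for the sets whose recovery probability has the order allowed by no-cloning. For $k\ge2$, the suggested shortage is real for qubits and qutrits, and absent in every higher dimension.

Hastings' conjecture has since been proven by Ahmed and Smith [3] and by Alhejji, Lordi, Baraskar, Shlosberg and Knill [4]. The latter work, which derives constraints on the tuple of recovery probabilities, is the closest to ours. The optimal fidelity over these erasure channels was found in Ref. [5]. The packing bound cannot follow from a constraint that is valid for all carrier dimensions, because the flagged scheme attains $\gamma_S=|S|/n$ with $q=d+1$. Dimension bounds are known in perfect quantum secret sharing, where an important share must be as large as the secret [6]. Here recovery is probabilistic and no secrecy is required. Carriers of dimension about $2\sqrt d$ then suffice, provided that $k$ is at least about $\sqrt d$.

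Our codes store the message in one collective excitation, in the manner of Holstein and Primakoff [8]. Their simplest case is the W-state code of Ref. [7]. The operator that governs their decoding also appears in port-based teleportation [9]. The proof of the packing bound uses Ramsey's theorem [10] as in the construction of spreading models [11], followed by a Hoeffding projection [12] and a de Finetti argument in the style of Refs. [13, 14]. Lem. 5.2 is a special case of a known fact about representations of oligomorphic groups [15]. Apart from Ramsey's theorem, we prove the versions of these tools that we need.

## 3 Preliminaries

We write $\mathcal H_S:=(\mathbb C^q)^{\otimes S}$ and denote adjoints by $*$. A subscript on an operator indicates the carriers on which it acts, and identity factors are suppressed. Given an encoder, we fix an isometric extension $V:\mathbb C^d\to\mathcal H_{[n]}\otimes\mathcal H_{\rm env}$.

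We call a contraction $K:\mathcal H_S\to\mathbb C^d\otimes\mathcal F$, with $\mathcal F$ an auxiliary space, a *decoder on $S$* if there is a vector $J$ such that
$$KV|\psi\rangle=|\psi\rangle\otimes J\qquad\text{for all }|\psi\rangle\in\mathbb C^d .$$
Its *weight* is $\|J\|^2$.

**Lemma 3.1.**

1. The largest weight of a decoder on $S$ is $\gamma_S$.
2. There is a decoder $K_S:\mathcal H_S\to\mathbb C^d$ of weight at least $\gamma_S/(dq^{|S|})$.
3. If $K$ and $K'$ are decoders on disjoint sets, then $(K\otimes K')V=0$.

*Proof.* Applying a decoder and discarding $\mathcal F$ gives a map $\mathcal R$ as in Def. 1.1, with $t$ equal to the weight. Conversely, an optimal $\mathcal R$ has a Kraus decomposition with at most $dq^{|S|}$ operators $K_j$. Every Kraus operator of $\gamma_S\,\mathrm{id}$ is a multiple of the identity. Hence each $K_j$ is a decoder, and their weights sum to $\gamma_S$. The operator $\sum_jK_j\otimes|j\rangle$ gives the first claim, and the heaviest $K_j$ gives the second.

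For the third claim, order the two message registers first. Then $(K\otimes K')V|\psi\rangle=|\psi\rangle\otimes K'J$. By symmetry, the second register of this vector also factors out as $|\psi\rangle$. So the fixed vector $K'J$ has $|\psi\rangle$ as a factor for every $|\psi\rangle$. Since $d\ge2$, it is zero. ∎

We repeatedly use the following form of Bessel's inequality. If $P_1,\dots,P_\ell$ are projectors and $P_iP_jz=0$ for all $i\ne j$, then
$$\sum_i\|P_iz\|^2\le\|z\|^2. \tag{3.1}$$
Indeed, the vectors $P_iz$ are mutually orthogonal and $\langle z,P_iz\rangle=\|P_iz\|^2$.

Applied to the supports of optimal decoders, Eq. 3.1 gives the no-cloning bound from Sec. 5.6 of Ref. [1]: the recovery probabilities of disjoint sets sum to at most $1$. Therefore,
$$\min_{|S|=k}\gamma_S\le\frac1{\lfloor n/k\rfloor}. \tag{3.2}$$

Finally, we need Ramsey's theorem [10] in this form. For all $m$ and $\ell$ there is $N$ with the following property. If the subsets of size at most $m$ of an $N$-set are colored with $\ell$ colors, then there is an $m$-set on whose subsets the color depends only on the size.

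## 4 Codes for which every small set can recover

### 4.1 Positive probability

**Proposition 4.1.** If $n\ge k$ and $d\le k(q-1)$, then there is an isometric encoder with $\gamma_S>0$ for every $k$-set $S$. In particular, this holds if $q=d$ and $2\le k\le n$.

*Proof.* Let $N=n(q-1)$ and $\zeta=e^{2\pi i/N}$. For $j\in[N]$, define
$$\langle a_j|:=N^{-1/2}(1,\zeta^j,\dots,\zeta^{(d-1)j}).$$
Then $\sum_j|a_j\rangle\langle a_j|=\mathbb 1$, and any $d$ of these vectors are linearly independent by the Vandermonde formula. Let $|j\rangle$ run over the $N$ basis states in which exactly one carrier differs from $|0\rangle$, and set $V=\sum_j|j\rangle\langle a_j|$.

The terms whose excited carrier lies in $S$ sum to $L_S|\psi\rangle\otimes|0\rangle^{\otimes S^c}$, where $L_S$ is injective because $k(q-1)\ge d$. In the other terms, $S$ is in the state $|0\rangle^{\otimes S}$, which is orthogonal to the range of $L_S$. A small multiple of the pseudoinverse of $L_S$ is therefore a decoder of positive weight. ∎

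### 4.2 Probability of order $1/n$

To use the carriers more economically, we replace the product background $|0\rangle^{\otimes n}$ by an entangled one.

**Example 4.2.** Let $d=q=4$ and let $n$ be even. Write $\mathbb C^4=A\oplus B$ with both summands of dimension $2$. Pair up the carriers, and let $\Omega$ be the product of the singlets in $A\otimes A$. Regard a message as a linear map $X:A\to B$, and encode it as $\sqrt{2/n}\sum_iX_i\Omega$.

Suppose that carriers $i$ and $j$ survive. The decoder projects onto the antisymmetric states in which exactly one of the two lies in $B$. This removes all terms except $(X_i+X_j)\Omega$. The antisymmetrizer commutes with $X_i+X_j$, and on $\Omega$ it projects $i$ and $j$ onto a singlet. So the two carriers end up in the state $(X_i+X_j)|\text{singlet}\rangle$, unentangled from the rest. This state depends isometrically on $X$. The probability of success is $2/n$ if $i$ and $j$ were partners, and $1/(2n)$ otherwise.

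**Theorem 4.3.** Suppose that $1\le r<q$ and $d\le r(q-r)$, and let $N=r\lceil n/r\rceil$. There is an encoder, isometric if $r$ divides $n$, such that
$$\gamma_S\ge\frac{r^{1-r}}N\qquad\text{whenever }|S|\ge r, \tag{4.1}$$
and
$$\gamma_S\ge\frac{|S|-r\sqrt{(r^2-1)|S|}}N\qquad\text{for every }S. \tag{4.2}$$

*Proof.* We encode into $N$ carriers and discard $N-n$ of them. Write $\mathbb C^q=A\oplus B$ with $\dim A=r$. Let $|\wedge\rangle$ be the antisymmetric unit vector in $A^{\otimes r}$. Divide the carriers into blocks of size $r$, and let $\Omega=|\wedge\rangle^{\otimes N/r}$.

Embed the message space in the space of linear maps $X:A\to B$, equipped with the Hilbert–Schmidt inner product. Define
$$VX:=\sqrt{r/N}\,\sum_{i=1}^NX_i\Omega .$$
The summands are orthogonal, since different carriers lie in $B$. Each $X_i\Omega$ has squared norm $\operatorname{tr}(X^*X)/r$. Hence $V$ is an isometry.

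Fix $S$ with $|S|=k$. For $v\in A^{\otimes S}$, set $L(X\otimes v):=\sum_{i\in S}X_iv$. Let $|1\rangle,\dots,|r\rangle$ be an orthonormal basis of $A$, and identify $|f\rangle\langle\alpha|$ with $|f\rangle\otimes|\alpha\rangle\in B\otimes\mathbb C^r$. Then $L^*L=\mathbb 1_B\otimes M$, where
$$M:=\sum_{\alpha,\beta}|\alpha\rangle\langle\beta|\otimes T_{\alpha\beta},\qquad T_{\alpha\beta}:=\sum_{i\in S}|\alpha\rangle\langle\beta|_i .$$

Suppose that $C\ge0$ acts on $A^{\otimes S}$ and satisfies $\mathbb 1\otimes C\le M$. Then the rule $KLz=(\mathbb 1\otimes\sqrt C)z$ defines a contraction on the range of $L$, which we extend by zero. The range of $L$ is orthogonal to $A^{\otimes S}$, so $K$ annihilates $X_i\Omega$ for $i\notin S$. It follows that $KVX=\sqrt{r/N}\,X\otimes\sqrt C\,\Omega$, and so
$$\gamma_S\ge\frac rN\langle\Omega,C\Omega\rangle. \tag{4.3}$$

For Eq. 4.1 we may assume that $k=r$, since a decoder can ignore carriers. We have $T_{\alpha\beta}|\wedge\rangle=\delta_{\alpha\beta}|\wedge\rangle$, so $C=|\wedge\rangle\langle\wedge|$ is admissible. Suppose that $S$ meets the blocks in $j_1,j_2,\dots$ carriers. The marginal of $\Omega$ on $S$ is then maximally mixed on $\bigotimes_t\Lambda^{j_t}A$, and this space contains $|\wedge\rangle$. Hence $\langle\Omega,C\Omega\rangle=\prod_t\binom r{j_t}^{-1}\ge r^{-r}$.

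For Eq. 4.2, let $M_0=M-k/r$, and let $F_{ij}$ denote the swap of carriers $i$ and $j$. Then
$$Z:=\operatorname{tr}_{\mathbb C^r}(M_0^2)=kr+\sum_{i\ne j}F_{ij}-\frac{k^2}r .$$
This operator commutes with $M$. Every $Y\ge0$ on $\mathbb C^r\otimes A^{\otimes S}$ satisfies $Y\le r\,\mathbb 1\otimes\operatorname{tr}_{\mathbb C^r}Y$, as the Schmidt decomposition shows for rank-one $Y$. Thus $M_0^2\le r\,\mathbb 1\otimes Z$. Since also $M\ge0$, joint diagonalization shows that the positive part $C$ of $k/r-\sqrt{rZ}$ is admissible.

In the state $\Omega$, the expectation of $F_{ij}$ is $-1$ within a block and $1/r$ otherwise. So $\langle\Omega,Z\Omega\rangle\le k(r-1/r)$. By concavity of the square root,
$$\langle\Omega,C\Omega\rangle\ge k/r-\sqrt{(r^2-1)k}.$$
Substituting this in Eq. 4.3 completes the proof. ∎

The first part of Thm. 1.2 follows from Eq. 4.1 by choosing $r\le k$ with $r(q-r)=D(q,k)$. Eqs. 3.2 and 4.2 give more. If $d\le\lfloor q^2/4\rfloor$, then the best worst-case probability is $(1+o(1))k/n$ as $k\to\infty$ with $k=o(n)$.

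## 5 Proof of the packing bound

The idea is that an event of probability about $1/n$ must come from a defect on a single carrier, in a background of independent carriers. If the background has rank $r$, the defect is described by a map from its support to its kernel. Such a map has $r(q-r)$ entries, and $k$ carriers can test at most $k$ of its columns at once.

Throughout this section, $d>D(q,k)$. In particular, $d>q-1$. We assume that the packing bound fails for some $c>0$, and derive a contradiction. Set $c':=c/(dq^k)$.

### 5.1 Homogenizing

We first pass to a limit in which the carriers are labeled by $\mathbb Q$ and all sets of a given size look alike. For finite $U\subset\mathbb Q$, let $\mathfrak A_U:=\mathcal B(\mathcal H_U)$, and let $\mathfrak A$ be the union of these algebras. The group $\mathcal G$ of increasing bijections of $\mathbb Q$ acts on $\mathfrak A$ by relabeling. A family indexed by finite sets is *covariant* if each $\sigma\in\mathcal G$ takes the member at $T$ to the member at $\sigma T$.

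**Lemma 5.1.** There is a separable Hilbert space $\mathcal K$ with a $*$-representation of $\mathfrak A$ and a unitary representation of $\mathcal G$ that implements relabeling, together with the following data:

- an operator $K:(\mathbb C^q)^{\otimes k}\to\mathbb C^d$;
- covariant projectors $\Pi_T\in\mathfrak A_T$;
- covariant vectors $x_T=(x_T(b))_{b\in[d]}\in\mathcal K^d$.

For a $k$-set $S$, let $K^a_S\in\mathfrak A_S$ be the operator $|0\rangle^{\otimes k}\langle a|K$, placed on $S$ in increasing order. Then:

1. $\Pi_{T'}x_T=x_{T'}$ if $T'\subseteq T$, and $\Pi_{T'}x_T=0$ if $T'\cap T=\emptyset$.
2. $K_S^a\Pi_S=K^a_S$ and $K_S^ax_S(b)=\delta_{ab}J_S$, where $\|J_S\|^2\ge c'$.
3. $\|x_T\|^2\le16d|T|$.

*Proof.* Consider first any encoder into $n$ carriers. For each $k$-set $S$, choose $K_S$ as in Lem. 3.1. For $T\subseteq[n]$, let $\Pi_T$ be the projector on $\mathcal H_T$ whose kernel is the common kernel of the $K_S$ with $S\subseteq T$. Set
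$$x_T(b):=\sqrt n\,\Pi_TV|b\rangle,\qquad w(T):=\sum_b\|x_T(b)\|^2 .$$
The projectors increase with $T$. By the third part of Lem. 3.1, $\Pi_T\Pi_{T'}V=0$ for disjoint $T$ and $T'$. So property 1 holds. By Eq. 3.1, disjoint subsets $T_i$ of a set $T$ satisfy
$$\sum_iw(T_i)\le w(T)\le dn. \tag{5.1}$$

Identify $\mathcal H_T$ with $(\mathbb C^q)^{\otimes|T|}$ using the order of $T$. The *data* of $T$ consist of $\Pi_T$, of $K_T$ if $|T|=k$, and of the operators
$$R_T^{bb'}:=\operatorname{tr}_{T^c,\,{\rm env}}|x_T(b)\rangle\langle x_T(b')| .$$

Fix $m$. The data of the sets with $|T|\le m$ and $w(T)\le8dm$ lie in bounded subsets of finite-dimensional spaces that do not depend on $n$ or on the encoder. Divide these into finitely many cells of diameter at most $1/m$, measured by the sum of the trace norms. Color $T$ by its cell, and use one extra color if $w(T)>8dm$. Call an $m$-set *homogeneous* if the colors of its subsets depend only on their sizes. By Ramsey's theorem, there is $N=N(m)$ such that every $N$-set contains a homogeneous $m$-set.

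Call a $k$-set *poor* if $\gamma_S<c/n$. By assumption, there is an encoder with $n\ge2N$ for which the fraction of poor sets is at most $\frac12\binom{2N}k^{-1}$. Choose $\lfloor n/(2N)\rfloor$ disjoint blocks of size $2N$ at random. For some outcome, at least half of the blocks contain no poor set. These blocks cover at least $n/4$ carriers. From each of them, remove homogeneous $m$-sets until fewer than $N$ carriers remain. This gives at least $n/(8m)$ disjoint homogeneous sets with no poor subset. By Eq. 5.1, one of them, $C_m$, has $w(C_m)\le8dm$.

No subset of $C_m$ has the extra color. For $j\le m$, the set $C_m$ contains at least $m/(2j)$ disjoint $j$-sets, and one of these has $w\le16dj$. By homogeneity, all of its $j$-subsets have $w\le16dj+1/m$. We may therefore pass to a subsequence of values of $m$ along which, for each $j$, the data of all $j$-subsets of $C_m$ converge to a common limit. These limits define $K$, and $\Pi_T$ for finite $T\subset\mathbb Q$.

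Now consider formal linear combinations of symbols $Ox_T(b)$, with $O\in\mathfrak A$ and $T\subset\mathbb Q$ finite. Given finitely many symbols, choose a finite set $U$ containing all the labels involved, and map it into $C_m$ by an increasing map. The resulting inner products are
$$\langle O'x_{T'}(b'),Ox_T(b)\rangle=\operatorname{tr}\big(\Pi_{T'}O'^*O\,\Pi_TR_U^{bb'}\big).$$
They converge, and their limits do not depend on the increasing maps. Hence they do not depend on $U$ either.

The limiting form is positive semi-definite and $\mathcal G$-invariant. Left multiplication by $O$ has norm at most $\|O\|$ and has adjoint $O^*$. Let $\mathcal K$ be the completion of the quotient by the null vectors. The three properties pass to the limit because the operators converge and each $x_T$ stays bounded. ∎

For finite $U\subset\mathbb Q$, let $\mathcal K_U$ be the space of vectors fixed by every $\sigma\in\mathcal G$ that fixes $U$ pointwise. Let $E_U$ be the projector onto $\mathcal K_U$. It commutes with $\mathfrak A_U$, and $E_Tx_T=x_T$. We write $\mathcal K_s$, $E_s$ and $\mathfrak A_s$ when $U=\{s\}$. The following lemma is proven in Sec. 8.

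**Lemma 5.2** (Independence). For all finite $U,U'\subset\mathbb Q$, it holds that $E_{U'}E_U=E_{U\cap U'}$.

### 5.2 Localizing

Next, we use the linear growth of $\|x_T\|^2$ to split $x_S$ into contributions from single carriers.

**Lemma 5.3.** There are covariant vectors $g_s\in\mathcal K_s^d$ such that, for every $k$-set $S$,
$$\Pi_Sg_s=0\quad\text{if }s\notin S,\qquad\text{and}\qquad x_S=\sum_{s\in S}\Pi_Sg_s .$$

*Proof.* Let $w_m:=\|x_T\|^2$ for $|T|=m$. This sequence is superadditive by Eq. 3.1. Hence $w_m/m$ converges to its supremum $\omega\le16d$. Set $\varepsilon_m:=\omega-w_m/m$.

Fix $m$. The vector $E_\emptyset x_T$ is the same for all $m$-sets $T$. For disjoint $m$-sets $T$ and $T'$, Lem. 5.2 gives $\|E_\emptyset x_T\|^2=\langle x_{T'},x_T\rangle=0$.

For $T=\{t_1<\dots<t_m\}$, define
$$g^{(p)}_{t_p}:=E_{t_p}x_T,\qquad h_T:=x_T-\sum_{p=1}^mg^{(p)}_{t_p}.$$
By covariance, $g_s^{(p)}$ depends only on $m$, $p$ and $s$. Lem. 5.2 has the following consequences.

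- The vectors $g^{(p)}_s$ and $g^{(p')}_{s'}$ are orthogonal for $s\ne s'$.
- $\sum_p\|g^{(p)}_{t_p}\|^2+\|h_T\|^2=w_m$.
- $\langle h_T,h_{T'}\rangle=0$ whenever $|T\cap T'|\le1$.

If $s\notin S$, we may choose $T$ disjoint from $S$ with $t_p=s$. Then
$$\Pi_Sg_s^{(p)}=\Pi_SE_{S\cup\{s\}}x_T=E_{S\cup\{s\}}\Pi_Sx_T=0. \tag{5.2}$$

Let $L$ be a multiple of $k$, and let $U$ be a union of consecutive blocks $B_1<\dots<B_m$ of size $L$. Set
$$y:=\sum_{p=1}^m\sum_{s\in B_p}g_s^{(p)},$$
so that $\|y\|^2\le Lw_m$. Let $T$ contain one uniformly random point from each block. Then
$$L\,\mathbb E[x_T]=y+L\,\mathbb E[h_T].$$
Two independent choices of $T$ share at least two points with probability at most $m^2/L^2$. Thus $\|L\,\mathbb E[h_T]\|^2\le m^2w_m$. Moreover, $\langle x_U,x_T\rangle=w_m$ and $\|x_U\|^2\le\omega mL$. It follows that $\operatorname{Re}\langle x_U,y\rangle\ge Lw_m-O(\sqrt L)$, and so
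$$\|x_U-y\|^2\le mL\varepsilon_m+O(\sqrt L), \tag{5.3}$$
with constants that do not depend on $L$.

Split each block into $L/k$ sets of size $k$. For distinct such sets $S$ and $S'$, property 1 of Lem. 5.1 and Eq. 5.2 give $\Pi_S\Pi_{S'}(x_U-y)=0$. For $S\subseteq B_p$, we have
$$\Pi_S(x_U-y)=x_S-\sum_{s\in S}\Pi_Sg_s^{(p)}.$$
By covariance, the norm $e_p$ of the right-hand side is the same for every $k$-set $S$. Eqs. 3.1 and 5.3 give $(L/k)\sum_pe_p^2\le mL\varepsilon_m+O(\sqrt L)$. Letting $L\to\infty$, we find that the average of $e_p^2$ over $p$ is at most $k\varepsilon_m$.

The average of $\|g_0^{(p)}\|^2$ is at most $\omega$. Hence some $p=p(m)$ satisfies both $e_p^2\le3k\varepsilon_m$ and $\|g_0^{(p)}\|^2\le3\omega$. Let $g_0$ be a weak subsequential limit of these vectors as $m\to\infty$, and define $g_s$ by covariance. Bounded operators preserve weak convergence, and $\varepsilon_m\to0$. Both claims follow. ∎

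For $S=\{s_1<\dots<s_k\}$, Lems. 5.1 and 5.3 give
$$\sum_{p=1}^kK_S^a\,g_{s_p}(b)=\delta_{ab}J_S,\qquad\text{and}\qquad K^a_Sg_s(b)=0\quad\text{for }s\notin S. \tag{5.4}$$

### 5.3 Counting

We now identify the background in which the defect $g_s$ sits. For a $q\times q$ matrix $X$, let $\mu_-(X)$ and $\mu_+(X)$ be the operators $E_sX_iE_s$ on $\mathcal K_s$, with $i<s$ and $i>s$ respectively. They depend on $i$ only through its side of $s$.

If $\xi\in\mathcal K_U$ with $s\in U$ and $i\notin U$, then Lem. 5.2 gives
$$E_sX_i\xi=E_sX_iE_{\{s,i\}}\xi=\mu_\pm(X)E_s\xi .$$
By induction, for distinct labels $i_1,\dots,i_\ell\ne s$ and $\xi\in\mathcal K_s$,
$$E_sX^{(1)}_{i_1}\cdots X^{(\ell)}_{i_\ell}\xi=\mu_\pm(X^{(1)})\cdots\mu_\pm(X^{(\ell)})\,\xi, \tag{5.5}$$
where each sign records the side of the corresponding label.

The factors on the left commute. Hence the operators $\mu_\pm(X)$ commute with each other. They also commute with $\mathfrak A_s$. The maps $\mu_\pm$ are positive and unital, so their joint spectral measure is supported on pairs of states $(\rho_-,\rho_+)$ on $\mathbb C^q$, with $\mu_\pm(X)=\operatorname{tr}(\rho_\pm X)$.

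A *matrix function* is a bounded Borel function $Z$ of $(\rho_-,\rho_+)$ whose values are $q\times q$ matrices. It acts on $\mathcal K_s$ as $\sum_{\alpha,\beta}Z_{\alpha\beta}(\rho_-,\rho_+)|\alpha\rangle\langle\beta|_s$. This action respects products and adjoints, and it is covariant in $s$. By Eq. 5.5, for $O\in\mathfrak A_S$ and $\xi\in\mathcal K_{s_p}$,
$$E_{s_p}O\xi=O^{[p]}\xi,\qquad O^{[p]}:=\operatorname{tr}_{S\setminus\{s_p\}}\!\Big[O\big(\rho_-^{\otimes(p-1)}\otimes\mathbb 1\otimes\rho_+^{\otimes(k-p)}\big)\Big]. \tag{5.6}$$

Let $P$ be the matrix function whose value is the projector onto $\operatorname{supp}(\rho_-)$. We make three observations.

**The decoder annihilates the background.** Let $\chi$ be the indicator function of the pairs for which $K(\rho_-^{\otimes j}\otimes\rho_+^{\otimes(k-j)})=0$ for all $0\le j\le k$. Apply the second part of Eq. 5.4 to a set with $j$ points below $s$ and $k-j$ points above it. By Eq. 5.5, the non-negative function $\operatorname{tr}[K^*K(\rho_-^{\otimes j}\otimes\rho_+^{\otimes(k-j)})]$ has expectation zero in $g_s(b)$. This gives the first identity below. The second follows from the case $j=p$ in the definition of $\chi$:
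$$\chi\,g_s(b)=g_s(b),\qquad \chi\,(OK_S^a)^{[p]}P=0\quad\text{for all }O\in\mathfrak A_S. \tag{5.7}$$

**Invariant vectors carry no defect.** For $\Omega\in\mathcal K_\emptyset$, Lem. 5.2 and invariance give $\mu_\pm(X)\Omega=E_\emptyset X_i\Omega=E_\emptyset X_s\Omega$. So $\mathcal K_\emptyset$ is a reducing subspace for the scalar functions of $(\rho_-,\rho_+)$. Expanding in matrix units then gives $\langle\Omega,Z\Omega\rangle=\langle\Omega,\operatorname{tr}(\rho_-Z)\Omega\rangle$ for every matrix function $Z$. Taking $Z=\mathbb 1-P$ shows that $P\Omega=\Omega$. Thus, on $\mathcal K_s$,
$$E_\emptyset P=E_\emptyset. \tag{5.8}$$

**Dependent matrices cannot decode.** Let $\Theta$ be a projector on $\mathcal K_s$ that commutes with the scalar functions. Let $Z^1,\dots,Z^d$ be matrix functions whose values are linearly dependent at every point. Then
$$\Theta Z^ag_s(b)=\delta_{ab}\,\eta\ \text{ for all }a,b\quad\Longrightarrow\quad\eta=0. \tag{5.9}$$
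To see this, let $Q$ be the projector onto $\{v\in\mathbb C^d\mid\sum_av_aZ^a=0\}$. It is a Borel function, being the kernel projector of a Gram matrix. For each $b$,
$$Q_{bb}\,\eta=\Theta\sum_aQ_{ab}Z^ag_s(b)=0.$$
Summing over $b$ gives $(\operatorname{tr}Q)\eta=0$, and $\operatorname{tr}Q\ge1$ everywhere.

We apply Eq. 5.9 twice. The first application is where the threshold enters.

**Lemma 5.4.** $E_\emptyset OJ_S=0$ for every $O\in\mathfrak A_S$.

*Proof.* The vector $J_S$ is fixed by $|0\rangle\langle0|^{\otimes S}$. So it suffices to consider $O=\bigotimes_{p=1}^k|u_p\rangle\langle0|$ with $u_1,\dots,u_k\in\mathbb C^q$.

Apply $E_\emptyset O$ to the first part of Eq. 5.4. In the $p$th term, write $E_\emptyset=E_\emptyset E_{s_p}$ and use Eq. 5.6. Since $E_\emptyset\sigma=E_\emptyset$ for $\sigma\in\mathcal G$, covariance lets us move all the terms to a single label $s$. With Eqs. 5.7 and 5.8, this gives
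$$E_\emptyset Z^ag_s(b)=\delta_{ab}E_\emptyset OJ_S,\qquad Z^a:=\chi P\sum_{p=1}^k(OK^a_S)^{[p]} .$$

Consider a point at which $P$ has rank $r$. Every $Z^a$ vanishes on the range of $P$, by Eq. 5.7. The range of $(OK_S^a)^{[p]}$ is contained in the span of $u_p$. So the range of every $Z^a$ lies in the span of $Pu_1,\dots,Pu_k$, which has dimension at most $\min(k,r)$. The $d$ matrices $Z^a$ therefore belong to a space of dimension at most
$$\min(k,r)\,(q-r)\le D(q,k)<d .$$
The claim follows from Eq. 5.9. ∎

**Lemma 5.5.** $E_{s_p}(K_S^1)^*J_S=0$ for every $p\in[k]$.

*Proof.* Write $s=s_p$ and $\eta=E_s(K^1_S)^*J_S$. Let $\mathcal F_s\subseteq\mathcal K_s$ be the closed span of $\mathfrak A_s\mathcal K_\emptyset$, and let $\Theta$ project onto its orthogonal complement in $\mathcal K_s$. The space $\mathcal F_s$ is invariant under $\mathfrak A_s$ and under all $\mu_\pm(X)$. Hence $\Theta$ commutes with all matrix functions. By Lem. 5.4, $\Theta\eta=\eta$.

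We claim that $E_sOg_t(b)\in\mathcal F_s$ for $O\in\mathfrak A_S$ and $t\in S\setminus\{s\}$. It suffices to consider $O=O'X_t$ with $O'\in\mathfrak A_{S\setminus\{t\}}$. By Lem. 5.2,
$$E_sOg_t(b)=E_sO'E_{S\setminus\{t\}}X_tg_t(b)=E_sO'E_\emptyset X_tg_t(b).$$
This vector lies in $\mathcal F_s$ by Eq. 5.5.

Apply $\Theta E_s(K^1_S)^*$ to the first part of Eq. 5.4. By the claim, only the $p$th term survives. Multiplying by $|\alpha\rangle\langle\alpha|_s$ for a basis vector $|\alpha\rangle$ gives
$$\Theta Z^ag_s(b)=\delta_{ab}\,|\alpha\rangle\langle\alpha|_s\,\eta,\qquad Z^a:=\chi\,|\alpha\rangle\langle\alpha|\big((K^1_S)^*K^a_S\big)^{[p]} .$$
Each $Z^a$ is supported in row $\alpha$ and vanishes on the range of $P\ne0$. These matrices lie in a space of dimension at most $q-1<d$. By Eq. 5.9, $|\alpha\rangle\langle\alpha|_s\,\eta=0$ for every $\alpha$, so $\eta=0$. ∎

Finally, Eq. 5.4 and Lem. 5.5 give
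$$\|J_S\|^2=\sum_{p=1}^k\big\langle K_S^1g_{s_p}(1),J_S\big\rangle=\sum_{p=1}^k\big\langle g_{s_p}(1),E_{s_p}(K^1_S)^*J_S\big\rangle=0 .$$
This contradicts $\|J_S\|^2\ge c'$ and completes the proof of Thm. 1.2. ∎

## 6 Sets of slowly growing size

The packing bound rests on finding many carriers that look alike. An encoder can try to prevent this by mixing many backgrounds. About $\log n$ of them suffice, and about $\log\log n$ carriers suffice to tell them apart.

**Theorem 6.1.** Fix $d\ge2$ and $\varepsilon\in(0,1)$. For all large $n$, there is an encoder into $n$ qubits, given by a mixture of isometries, such that
$$\gamma_S\ge(1-\varepsilon)\frac{|S|}n\qquad\text{whenever }|S|\ge3\log_2\log_2n .$$

*Proof.* Set $\delta=\varepsilon/5$, $\beta=\delta^2/(4d)$ and $M=\lceil 6\log_2(n)/(\beta\delta)\rceil$. For $m\in[M]$, choose a string $z_m\in\{0,1\}^n$ and a coloring $f_m:[n]\to[d]$, all uniformly and independently.

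Let $|S|=k\ge3\log_2\log_2n$. Call $m$ *bad* for $S$ if one of the following holds.

1. On $S$, the string $z_m$ is within Hamming distance $2$ of some $z_{m'}$ with $m'<m$.
2. The same holds for some $m'>m$.
3. Some color of $f_m$ occurs fewer than $(1-\delta)k/d$ times in $S$.

Conditional on the earlier strings, the first event has probability at most $Mk^22^{-k}$. The same bound holds for the second event, conditional on the later strings. By the Chernoff bound, the third has probability at most $de^{-2\beta k}$. Since $M=O(2^{k/3})$, all three bounds are at most $e^{-\beta k}$ for large $n$.

The probability that at least $\delta M$ indices are bad for a given one of these reasons is thus at most
$$2^Me^{-\beta k\delta M}\le e^{-\beta k\delta M/2}\le n^{-3k}.$$
There are at most $n^k$ sets of size $k$. So with probability tending to $1$, every admissible $S$ has at least $(1-3\delta)M$ good indices. With probability tending to $1$, all color classes of all the $f_m$ also have sizes between $1$ and $(1+\delta)n/d$. Fix a choice with both properties.

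The encoder picks $m$ uniformly and applies the isometry
$$V_m|b\rangle:=|f_m^{-1}(b)|^{-1/2}\sum_{i\in f_m^{-1}(b)}|z_m\oplus e_i\rangle,$$
where $e_i$ is the string with a single $1$ at position $i$. Fix $S$. For good $m$, let $t_{m,b}$ be the fraction of $f_m^{-1}(b)$ that lies in $S$, and let $t_m=\min_bt_{m,b}$. Let $|v_{m,b}\rangle\in\mathcal H_S$ be the normalized sum of the restrictions of $|z_m\oplus e_i\rangle$ over $i\in S\cap f_m^{-1}(b)$. Define
$$K_m:=\sum_b\sqrt{t_m/t_{m,b}}\;|b\rangle\langle v_{m,b}| .$$

On $S$, a good string has distance at least $3$ from every other $z_{m'}$. Hence the vectors $|v_{m,b}\rangle$ are orthonormal, $\sum_mK_m^*K_m\le\mathbb 1$, and $K_mV_{m'}=0$ for $m'\ne m$. Moreover,
$$K_mV_m|\psi\rangle=\sqrt{t_m}\,|\psi\rangle\otimes|z_m\rangle_{S^c}.$$
Therefore,
$$\gamma_S\ge\frac1M\sum_{m\text{ good}}t_m\ge(1-3\delta)\,\frac{1-\delta}{1+\delta}\cdot\frac kn\ge(1-\varepsilon)\frac kn .\qquad∎$$

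## 7 Concluding remarks

We determined the triples $(d,q,k)$ for which all $k$-sets of carriers can recover a message with probability of order $1/n$. At $k=1$, the condition is that there be a spare level for a flag. For larger $k$, an entangled background creates more room, up to a message dimension of $\lfloor q^2/4\rfloor$. The following questions remain open.

1. **(The rate above the threshold)** Our proof of the packing bound uses Ramsey's theorem and compactness, and gives no explicit rate. For $d>D(q,k)$, is $\min_{|S|=k}\gamma_S=O(n^{-1-a})$ for some $a>0$ depending on $d$, $q$ and $k$?

2. **(The critical set size)** For $d>\lfloor q^2/4\rfloor$, the order $k/n$ is unattainable for fixed $k$ and attainable for $k\ge3\log_2\log_2n$. We do not know whether sets of size about $\log\log n$ are necessary.

3. **(The constant below the threshold)** For fixed $k$ and $q\le d\le D(q,k)$, Eqs. 3.2, 4.1 and 4.2 leave a constant factor undetermined. For $d=q=4$ and $k=2$, the best worst-case probability lies asymptotically between $1/(2n)$ and $2/n$.

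## 8 The independence lemma

In this section, we prove Lem. 5.2.

*Proof.* It suffices to show that $E_{U'}E_U=E_{U'}E_{U\setminus\{u\}}$ for $u\in U\setminus U'$. Removing such points one at a time then gives $E_{U'}E_U=E_{U'}E_{U\cap U'}=E_{U\cap U'}$.

Let $\xi\in\mathcal K_U$, and let $I$ be the maximal interval of $\mathbb Q$ that contains $u$ and no other point of $U$. For $t\in I$, choose $\sigma\in\mathcal G$ that fixes $U\setminus\{u\}$ and takes $u$ to $t$. The vector $\xi(t):=\sigma\xi$ does not depend on this choice.

The stabilizer of $U\setminus\{u\}$ is transitive on increasing pairs in $I$. So $\kappa:=\operatorname{Re}\langle\xi(t),\xi(t')\rangle$ is the same for all $t\ne t'$. For real coefficients $\alpha_t$ with finite support,
$$\Big\|\sum_t\alpha_t\xi(t)\Big\|^2=\kappa\Big(\sum_t\alpha_t\Big)^2+\big(\|\xi\|^2-\kappa\big)\sum_t\alpha_t^2 .$$
Let $\xi_F$ be the average of $\xi(t)$ over a finite set $F\subset I$. The identity gives
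$$\|\xi_F-\xi_{F'}\|^2\le\big(\|\xi\|^2-\kappa\big)\big(|F|^{-1}+|F'|^{-1}\big).$$
Hence $\xi_F$ converges as $|F|\to\infty$ to a vector $\bar\xi$ that does not depend on how the sets $F$ are chosen. The stabilizer of $U\setminus\{u\}$ permutes these averages, so $\bar\xi\in\mathcal K_{U\setminus\{u\}}$. Also, $E_{U\setminus\{u\}}\xi(t)=E_{U\setminus\{u\}}\xi$ for all $t$. Thus $\bar\xi=E_{U\setminus\{u\}}\xi$.

Finally, choose the sets $F$ inside an interval around $u$ that contains no other point of $U\cup U'$. For $t$ in this interval, $\sigma$ may be chosen to fix $U'$ as well. Then $E_{U'}\xi(t)=E_{U'}\xi$, and so $E_{U'}\bar\xi=E_{U'}\xi$. ∎
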